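# Cumulative Medians with Positional Attention: Exact Computation in Nearly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with positional attention are thought to perform well on tasks that have an efficient parallel algorithm with data-independent communication. Four of the five numerical tasks used to test this hypothesis have classical algorithms of this kind, with constant memory per position and logarithmic depth. We study the fifth, the cumulative median. We prove that a positional Transformer with two heads, constant width and $O(\log n\,(\log\log n)^2)$ layers computes it exactly on all of $\mathbb R^n$. With $O(\log^\varepsilon n)$ heads and width, $O(\log n)$ layers suffice. At constant width, $\Omega(\log n)$ layers are necessary even with self-attention. The construction gives a min/max circuit for all prefix medians with $O(n\log n\log\log n)$ gates, improving on the $O(n\log^2 n)$ gates obtained by merging. The same improvement holds for one-dimensional median filters. Finally, we show that the merging approach cannot match it, because its intermediate sorted lists alone require $\Omega(n\log^2 n)$ gates.

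## 1 Introduction

Parallel algorithms help to explain what Transformers can compute (Sanford et al., 2024). Many such algorithms have a communication pattern that is fixed before the input is seen. Back de Luca et al. (2024) model this property with *positional attention*, whose weights do not depend on the input values. They train it on cumulative sum, cumulative minimum, cumulative maximum subarray sum, sorting and cumulative median, using two heads, fixed width and $\lceil\log n\rceil+1$ layers. They hypothesize that it extrapolates well because these tasks align with position-only communication.

For four of the tasks, algorithms with this asymptotic scaling are known. The first three are parallel prefix computations with constant-size summaries (Ladner and Fischer, 1980). Sorting has comparator networks of logarithmic depth (Ajtai et al., 1983).

The cumulative median is different. Its textbook algorithm uses two heaps, whose memory accesses depend on the data. Moreover, later inputs can turn any element of a prefix into the median, so a prefix cannot be summarized by a few of its elements. This leads to our question: *does the cumulative median also have a position-only algorithm with constant width and about $\log n$ layers?*

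**Our contributions.** The answer is yes, up to a factor $(\log\log n)^2$.

*Expressivity.* We construct exact positional Transformers with two heads, constant width and $O(\log n(\log\log n)^2)$ layers. Slightly more width and heads give depth $O(\log n)$. The weights are finite, and the error is zero at every input scale.

*Comparator circuits.* We compute all prefix medians with $O(n\log n\log\log n)$ min/max gates. This is within a factor $O(\log\log n)$ of optimal.

*Lower bounds.* Every exact Transformer for this task, positional or standard, has depth times width $\Omega(\log n)$. We also prove an $\Omega(n\log^2 n)$ bound for circuits that sort all dyadic blocks, as a parallel prefix computation by merging does.

## 2 Related work

**Empirical:** Back de Luca et al. (2024) report that positional Transformers extrapolate better than standard ones on the cumulative median. They illustrate communication patterns for sum, minimum and sorting, but not for the median. In image processing, Adams (2021) and Sugy (2025) build fast median filters by sharing sorted lists between overlapping windows and discarding elements that cannot be a median.

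**Theoretical:** The share-and-discard scheme is the closest earlier construction. For prefixes, it first sorts the dyadic blocks with the merges of Batcher (1968). It then descends the dyadic tree and keeps, for each block of length $m$, the $O(m)$ central elements of everything before that block. This costs depth $O(\log^2 n)$ and $O(n\log^2 n)$ gates, which is the best earlier gate count that we know of.

The oblivious priority queue of Thießen and Vahrenhold (2024) yields running medians in $O(n\log n)$ sequential time. However, it stores comparison outcomes and uses them to steer later swaps. These operations are discontinuous, so they give neither a min/max circuit nor an exact ReLU network. Dutta et al. (2026) approximate a single median under the uniform distribution with constant depth and linear width. For exact computation, they point to sorting networks.

Our construction keeps the discarding idea. It also uses the classical fact that dealing a sorted list into columns gives nearly identical samples (Munro and Paterson, 1980; Leighton, 1985; Aspnes et al., 1994). The new ingredient is a recursion that discards inside these small samples and still recovers exact medians.

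## 3 Preliminaries and notation

Logarithms have base two, $[n]=\{1,\dots,n\}$, and $n\ge4$. The lower and upper medians of $t$ numbers have ranks $\lceil t/2\rceil$ and $\lfloor t/2\rfloor+1$. The *cumulative median* maps $x\in\mathbb R^n$ to $y\in\mathbb R^n$, where $y_t$ is the average of the lower and upper medians of $x_1,\dots,x_t$.

**Definition 3.1 (Circuit).** A circuit is a sequence of levels of wires, with the inputs on level zero. Every later wire is the minimum or maximum of two wires on the preceding level. It is a *copy* if these two wires coincide, and a *gate* otherwise. The *depth* is the number of levels after level zero. The *breadth* is the largest number of wires on a level. The *size* is the number of gates.

We use the following theorem of Ajtai et al. (1983).

**Fact 3.1.** For every $m\ge2$, some circuit of depth $O(\log m)$, breadth $m$ and size $O(m\log m)$ sorts $m$ inputs.

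## 4 The architecture

We use the layer of Back de Luca et al. (2024), with a two-layer ReLU MLP shared by all positions:

$$
X\mapsto \sigma\Big(\Big(\Big(\bigoplus_{h=1}^H A^{(h)}XW_V^{(h)}\Big)W_O\oplus X\Big)W_1\Big)W_2,
\qquad
A^{(h)}=\operatorname{softmax}\big(PW_Q^{(h)}(PW_K^{(h)})^\top\big).
$$

Here $\oplus$ concatenates columns, and each layer has its own weights. As in that work, there is one scratch position and the positional encodings are one-hot, so $P=I_{n+1}$. A row-wise linear encoder is applied to $(x_1,\dots,x_n,0)^\top$, and a row-wise linear decoder reads the first $n$ rows.

The *width* is the largest state, value, attention-output or MLP dimension. A *standard* Transformer concatenates $P$ to the input and computes its queries and keys from $X$.

## 5 Expressivity for the cumulative median

We first state the main result.

**Theorem 5.1.** The cumulative median is computed exactly on all of $\mathbb R^n$ by a positional Transformer without biases, in each of the following configurations:

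1. two heads, width $O(1)$, and $O(\log n\,(\log\log n)^2)$ layers;
2. for any fixed $\varepsilon>0$, $O(\log^\varepsilon n)$ heads, width $O(\log^\varepsilon n)$, and $O(\log n)$ layers.

Both configurations come from a circuit construction.

**Theorem 5.2.** Let $r\ge2$ be an integer and $\kappa=1+\lceil\log_r\log n\rceil$. The lower and upper medians of all prefixes of $n$ inputs are computed by circuits with each of the following bounds, where the constants are absolute:

| | Depth | Breadth | Size |
|---|---|---|---|
| (a) | $O(\kappa\log n)$ | $O(r\kappa n)$ | $O(r\kappa n\log n)$ |
| (b) | $O(\log n(\log\log n)^2)$ | $O(n)$ | $O(n\log n\log\log n)$ |

*Proof overview:* It suffices to treat inputs in $\{-1,1\}$, where the task is to find the sign of every prefix sum. A bag of wires represents the sum of its values. For a block of length $m$, the preceding sum is needed only after clipping to $[-2m,2m]$. It can therefore be stored in $O(m)$ wires, in any order.

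Suppose that we need these clipped sums for $k=2^\ell$ consecutive blocks. We sort the blocks and deal them into columns. Each column is a smaller instance of the same problem, of size polynomial in $k$, and corresponding sums in different columns nearly agree. If no column is clipped, adding their answers is exact. If some column is clipped, all columns are close to the same boundary, and the total may be clipped too.

We handle the $\ell$ levels of the dyadic tree in two stages of about $\ell/2$ levels, both inside small columns. The cost per wire then satisfies $T(\ell)=2T(\ell/2)+O(\ell)$, which gives $O(\ell\log\ell)$. Using $r$ stages reduces the depth, and processing columns in batches reduces the breadth. The full proof is in Appendix B.

The construction also handles sliding windows.

**Corollary 5.3.** For odd $w$ with $5\le w\le n$, the medians of all length-$w$ windows of $n$ inputs are computed with $O(n\log w\log\log w)$ gates and depth $O(\log w\log\log w)$.

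## 6 Lower bounds

We next compare these constructions with what any Transformer can achieve.

**Theorem 6.1.** Suppose that a positional or standard Transformer with $L$ layers and width $d$ computes the cumulative median exactly on $(-1,1)^n$. Biases and any number of heads are allowed. Then

$$Ld\ \ge\ \frac{\log(\lfloor n/4\rfloor!)}{n+1}=\big(\tfrac14-o(1)\big)\log n .$$

Likewise, every circuit for the task of Theorem 5.2 has size $\Omega(n\log n)$.

Consequently, at every sufficiently large constant width, the optimal depth is $(\log n)^{1+o(1)}$ for both architectures. For exact computation, self-attention saves at most a factor $O((\log\log n)^2)$.

The second bound shows that no implementation of the merges could make the parallel prefix approach equally efficient. A *dyadic block* is an interval $\{(a-1)2^j+1,\dots,a2^j\}\subseteq[n]$.

**Theorem 6.2.** Let $n$ be a power of two. Every circuit that computes the sorted list of each dyadic block has size $\Omega(n\log^2 n)$.

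Adaptive merge sort finds all these lists with $O(n\log n)$ comparisons, so the extra logarithm is a cost of using min/max gates with fixed wiring. The circuits of Theorem 5.2 avoid computing these lists. Both lower bounds are proved in Appendix C.

## 7 Limitations and future work

We do not determine whether constant width and $O(\log n)$ layers can be achieved together, or whether $O(n\log n)$ gates suffice. Our constants include those of Fact 3.1 and are very large. The results therefore concern scaling with $n$, and do not explain what training finds at small lengths. The lower bounds apply to exact computation. Finally, our attention is unmasked, and the optimal depth under a causal mask remains to be studied.

# Appendix

## A Background and definitions

### A.1 Bags and columns

For each $\theta$, the map that sends $u$ to $1$ if $u>\theta$ and to $-1$ otherwise commutes with minima, maxima and order statistics. Hence a circuit that computes order statistics correctly on $\pm1$ inputs does so on all real inputs. This is the zero–one principle (Knuth, 1998). In Appendices A, B.2 and B.3, all wires carry values in $\{-1,1\}$.

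A *bag* $S$ is a multiset of wires, and its *excess* $e(S)$ is the sum of their values. Unions of bags count multiplicity.

If $S$ is sorted and $w$ divides $|S|$, the *column* $S[w,c]$ consists of the wires in positions congruent to $c$ modulo $w$. The positions holding $1$ are consecutive, so two columns differ by at most one in their number of ones. Thus

$$|e(S[w,c])-e(S[w,c'])|\le2. \tag{1}$$

If $qw$ divides $|S|$, then $S[w,c]$ is the union of the $q$ columns $S[qw,c']$ with $c'\equiv c\pmod w$.

### A.2 Clipped equality

For $R>0$, write $u\sim_R v$ if $u=v$, or both are at least $R$, or both are at most $-R$. This is an equivalence relation, and it implies $u\sim_{R'}v$ for $0<R'\le R$. We call $R$ the *radius*.

**Lemma A.1.** Let $0\le D<R$.

1. If $u\sim_R v$ and $|a|\le D$, then $u+a\sim_{R-D}v+a$.
2. If $u_c\sim_R v_c$ and $|v_c-v_{c'}|\le D$ for all $c,c'\in[q]$, then $\sum_c u_c\sim_{q(R-D)}\sum_c v_c$.

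*Proof.* Part 1 holds in each of the three cases of the definition. For part 2, if every $|v_c|<R$, the two sums are equal. Otherwise, by symmetry, some $v_c\ge R$. Then every $v_c\ge R-D>0$, and so every $u_c\ge\min(v_c,R)\ge R-D$. Both sums are at least $q(R-D)$. ∎

## B Expressivity results

### B.1 Proofs of Theorems 5.1 and 5.2 and Corollary 5.3

We derive these results from two lemmas. The first solves a two-sided version of the task.

**Lemma B.1.** Let $N\ge4$ be a power of two. For $x,z\in\mathbb R^N$ and $t\in[N]$, consider the multiset
$$M_t=\{x_i:i<t\}\cup\{z_i:i>t\},$$
which has odd size $N-1$. The medians of $M_1,\dots,M_N$ are computed by circuits satisfying each of the bounds of Theorem 5.2, with $N$ in place of $n$.

The second turns circuits into Transformers.

**Lemma B.2.** Consider a circuit with $n$ inputs, outputs $y_t^-,y_t^+$ for $t\in[n]$, depth $T$, and breadth at most $cn$, where $c\ge2$ is an integer. A positional Transformer without biases and of width $O(c)$ computes all $(y_t^-+y_t^+)/2$ exactly. It can use either $4c^2+1$ heads and $O(T)$ layers, or two heads and $O(c^2T)$ layers.

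*Proof of Theorem 5.2.* Let $N$ be the least power of two exceeding $n$, and pad $x$ with copies of $x_1$. Compute $\min x$ and $\max x$ by binary trees, and let $z$ alternate between these two values. For $t\le n$, the multiset $M_{t+1}$ consists of $x_1,\dots,x_t$ and $N-t-1$ entries of $z$.

Deleting one minimum and one maximum preserves the median. For odd $t$, such deletions remove all entries of $z$. For even $t$, they leave one entry, equal to $z_N$. Hence Lemma B.1 gives all lower medians when $z_N=\min x$, and all upper medians when $z_N=\max x$. Run both circuits in parallel. ∎

*Proof of Theorem 5.1.* For part 1, apply the two-head form of Lemma B.2 to circuit (b). For part 2, apply the other form to circuit (a) with $r=\lceil\log^{\varepsilon/2}n\rceil$. Then $\kappa=O(1)$ and $c=O(\log^{\varepsilon/2}n)$. ∎

*Proof of Corollary 5.3.* Consider $2w$ consecutive inputs $u_1,\dots,u_{2w}$, and let $N$ be the least power of two exceeding $w$. Set $z_{i+1}=u_i$ and $x_i=u_{w+i}$ for $i\in[w]$. Let $z_{w+2},\dots,z_N$, an even number of entries, alternate between $\min u$ and $\max u$. Set all other entries to $u_1$.

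For $t\le w+1$, the median of $M_t$ is that of $u_t,\dots,u_{t+w-1}$. Apply Lemma B.1 with bound (a) and $r=2$ to $O(n/w)$ such groups in parallel, padding the last group arbitrarily. ∎

### B.2 Proof of Lemma B.1 (From scanners to medians)

The basic component passes from a clipped sum for one block to clipped sums for its sub-blocks.

**Definition B.1 (Scanner).** Let $\ell\ge1$ and $k=2^\ell$, and let $b\ge k^3$ be a power of two. An *$(\ell,b)$-scanner* is a circuit whose inputs are a bag $G$ of $4kb$ wires and bags $B_1,\dots,B_k,C_1,\dots,C_k$ of $b$ wires each. Its *targets* are
$$v_j=e(G)+\sum_{i<j}e(B_i)+\sum_{i>j}e(C_i),\qquad j\in[k].$$
It outputs bags $Y_1,\dots,Y_k$ of $4b$ wires each such that, on every $\pm1$ input,
$$e(Y_j)\sim_{(2+1/k)b}v_j .$$

**Lemma B.3.** Let $r\ge2$ and $\eta\ge0$ be integers with $\ell\le\max(\lceil\log r\rceil,r^\eta)$. For every power of two $b\ge k^3$, there is an $(\ell,b)$-scanner with depth $O(\log b+\eta\ell)$, breadth $O(r(\eta+1)kb)$ and size $O(rkb(\log b+\eta\ell))$. The constants are absolute.

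We prove this in Appendix B.3 and now use it to prove Lemma B.1. If all $2N$ inputs are equal, every wire of any circuit has that value, and the output is correct. We may therefore assume that both signs occur.

**Invariant.** For an interval $J\subseteq[N]$, put
$$V_J=\sum_{i<\min J}x_i+\sum_{i>\max J}z_i.$$
We maintain a partition of $[N]$ into intervals of length $m=2^\mu$. Each interval $J$ has a bag $Y_J$ of $4m$ wires satisfying
$$e(Y_J)\sim_{2m}V_J. \tag{2}$$
Initially $m=N$ and $V_{[N]}=0$. The initial bag consists of $2N$ copies of the minimum of all inputs and $2N$ copies of their maximum, so its excess is zero. The inputs are carried along by copies.

**One phase.** While $\mu\ge5$, set $\ell=\lfloor\mu/5\rfloor$, $k=2^\ell$ and $b=m/k\ge k^4$. Split each $J$ into consecutive intervals $J_1,\dots,J_k$ of length $b$. Run an $(\ell,b)$-scanner with $G=Y_J$, where $B_j$ and $C_j$ hold the entries of $x$ and $z$ in $J_j$.

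By (2) and Lemma A.1(1), the $j$-th target agrees with $V_{J_j}$ at radius $2m-(k-1)b\ge2b$. The outputs therefore satisfy (2) for the new partition.

**Last step.** At the end, $4\le m\le16$. For each $t\in J$, output the median of
$$Y_J\cup\{x_i:i\in J,\ i<t\}\cup\{z_i:i\in J,\ i>t\}.$$
This bag has $5m-1$ wires, so the cost per output is constant. Its excess agrees with $e(M_t)$ at radius $m+1$. The two excesses thus have the same sign, and the two medians are equal.

**Bound (a).** Each phase reduces $\mu$ to at most $0.9\mu$, so the values of $\mu$ sum to $O(\log N)$. Apply Lemma B.3 with $\eta=\lceil\log_r\log N\rceil=\kappa-1$. A phase then has depth $O(\kappa\mu)$, breadth $O(r\kappa N)$ and size $O(r\kappa N\mu)$. Summing the depths and sizes proves (a).

**Bound (b).** Take $r=2$ and $\eta=\lceil\log\ell\rceil$. Let $g$ be the least power of two that is at least $\eta+1$. Since $\eta+1\le2^\ell$, we have $g\le k$ and $b/g\ge k^3$. Replace each scanner in a phase by the following circuit:

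1. Sort $G$ and each $B_j$ and $C_j$.
2. For each residue $c$ modulo $g$, *one after another*, run an $(\ell,b/g)$-scanner on the columns $G[g,c]$, $B_j[g,c]$ and $C_j[g,c]$.
3. For each $j$, output the union of the $j$-th output bags of these $g$ scanners.

A target involves $k$ sorted bags. By (1), corresponding targets of different columns differ by at most $2k$, and they sum to the original target. Lemma A.1(2) gives agreement at radius
$$g\big((2+1/k)b/g-2k\big)=2b+b/k-2kg\ge2b,$$
because $b\ge k^4\ge2k^2g$. This suffices to maintain (2).

Storing the inputs and finished outputs takes $O(kb)$ wires. The running scanner takes $O((\eta+1)kb/g)=O(kb)$ wires. Hence a phase has breadth $O(N)$, depth $O(g^2\mu)$ and size $O(gN\mu)$. Since $g=O(\log\log N)$, this proves (b). ∎

### B.3 Proof of Lemma B.3 (Construction of scanners)

Write $\ell_0=\lceil\log r\rceil$. We use induction on $\ell$.

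**Base case: $\ell\le\ell_0$.** For each $j$, sort a copy of $G\cup\bigcup_{i<j}B_i\cup\bigcup_{i>j}C_i$ and keep its middle $4b$ wires. This bag has even size and excess $v_j$. Discarding equally many wires from both ends clips the excess to $[-4b,4b]$, so $e(Y_j)\sim_{4b}v_j$.

Since $k\le2r$ and $k\le b$, the depth is $O(\log b)$, the breadth is $O(rkb)$ and the size is $O(rkb\log b)$.

**Parameters for $\ell>\ell_0$.** Set
$$s=\max(\ell_0,\lceil\ell/r\rceil),\qquad a=\lceil\ell/s\rceil.$$
Then $s<\ell$, $a\le r$ and $as\le2\ell$. Write $\ell=\ell_1+\dots+\ell_a$ with $1\le\ell_i\le s$, and put
$$q_i=2^{\ell_i},\qquad \beta=2^{3s+2},\qquad R=(2+2^{-s})\beta,\qquad D=2^{-s-1}\beta .$$
Since $s<\ell$ and $r\le2^s$, we have
$$q_i^3\le\beta\le k^3\le b,\qquad 2r2^s\le D\le\beta/4. \tag{3}$$

Form a tree of intervals with root $[k]$, in which each node at depth $i-1$ is split into $q_i$ equal consecutive intervals. The leaves, at depth $a$, are singletons. For a node $I$ at depth $i$, define
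$$w_i=|I|b/\beta.$$
This is a positive integer, and $w_{i-1}=q_iw_i$.

**Step 1: sorting.** In parallel, sort $G$ and, for every non-root node $I$, sort copies of
$$B_I=\bigcup_{j\in I}B_j\quad\text{and}\quad C_I=\bigcup_{j\in I}C_j.$$
From now on, $G$, $B_I$ and $C_I$ denote the sorted bags.

For the analysis, we attach a list $\mathcal L(I)$ of sorted bags to each node. The root's list contains only $G$. Any other node inherits its parent's list and adds $B_{I'}$ for each left sibling $I'$ and $C_{I'}$ for each right sibling $I'$. Each list has at most $1+\sum_i(q_i-1)\le r2^s$ bags.

If $I$ has depth $i$, then $w_i$ divides the size of every bag in $\mathcal L(I)$. For each residue $c$ modulo $w_i$, define
$$v_{I,c}=\sum_{S\in\mathcal L(I)}e(S[w_i,c]).$$
By (1) and (3),
$$|v_{I,c}-v_{I,c'}|\le D. \tag{4}$$
The left siblings along the path to a leaf $\{j\}$ partition $\{1,\dots,j-1\}$, and the right siblings partition $\{j+1,\dots,k\}$. Therefore
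$$\sum_c v_{\{j\},c}=v_j. \tag{5}$$

**Step 2: descending the tree.** For every node $I$ and residue $c$, we construct a bag $Y_{I,c}$ of $4\beta$ wires such that
$$e(Y_{I,c})\sim_R v_{I,c}. \tag{6}$$
At the root, take $Y_{[k],c}=G[w_0,c]$. It has $4kb/w_0=4\beta$ wires and satisfies (6) with equality.

Now let $J$ have depth $i-1$ and children $I_1,\dots,I_q$, where $q=q_i$. For each residue $c$ modulo $w_i$, let $G'$ be the union of the $q$ bags $Y_{J,c'}$ with $c'\equiv c\pmod{w_i}$. Run an $(\ell_i,\beta)$-scanner on
$$G',\qquad B_{I_1}[w_i,c],\dots,B_{I_q}[w_i,c],\qquad C_{I_1}[w_i,c],\dots,C_{I_q}[w_i,c].$$
The bag $G'$ has $4q\beta$ wires and each column has $\beta$ wires, so the call is valid by (3). Define $Y_{I_u,c}$ to be its $u$-th output.

We verify (6) for the children. By (4), (6) at $J$, and Lemma A.1(2),
$$e(G')\ \sim_{q(R-D)}\sum_{c'\equiv c\ (\mathrm{mod}\ w_i)}v_{J,c'}=\sum_{S\in\mathcal L(J)}e(S[w_i,c]).$$
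Add to both sides the excesses of the $q-1$ sibling columns that enter the $u$-th target. The left side becomes that target, and the right side becomes $v_{I_u,c}$. The added quantity has absolute value at most $(q-1)\beta$. By Lemma A.1(1), the two sides now agree at radius
$$q(R-D)-(q-1)\beta=R+(q-1)(R-\beta)-qD\ \ge\ R,$$
where we used $R\ge2\beta$, $D\le\beta/4$ and $q\ge2$. The inner scanner reproduces its target at radius $(2+1/q)\beta\ge R$. This proves (6).

**Step 3: collecting the columns.** Output $Y_j=\bigcup_cY_{\{j\},c}$, which has $4\beta w_a=4b$ wires. By (4), (5), (6) and Lemma A.1(2), its excess agrees with $v_j$ at radius
$$w_a(R-D)=(2+2^{-s-1})b\ \ge\ (2+1/k)b,$$
since $s+1\le\ell$. The circuit is therefore an $(\ell,b)$-scanner.

**Cost.** Let $T(\ell,b)$ be its depth. Let $Q(\ell,b)$ and $Z(\ell,b)$ be its size and breadth, each divided by $rkb$.

Step 1 sorts bags of total size $(2a+4)kb=O(rkb)$ in depth $O(\log b)$. These bags are then carried along by copies. In Step 2, the calls for a given $i$ run in parallel, and there are $kb/(q_i\beta)$ of them. Thus, for an absolute constant $K$ that also covers the base case,

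$$
\begin{aligned}
T(\ell,b)&\le K\log b+\textstyle\sum_i T(\ell_i,\beta),\\
Q(\ell,b)&\le K\log b+\textstyle\sum_i Q(\ell_i,\beta),\\
Z(\ell,b)&\le K+\max_i Z(\ell_i,\beta).
\end{aligned}
$$

We claim that $T,Q\le K\log b+10K\eta\ell$ and $Z\le K(\eta+1)$. This holds in the base case. Otherwise $\ell_0<\ell\le r^\eta$, so $\eta\ge1$ and $\ell_i\le\max(\ell_0,r^{\eta-1})$. The claim applies inductively to the inner calls with $\eta-1$. Since $a\log\beta\le5as\le10\ell$,
$$\sum_iT(\ell_i,\beta)\le Ka\log\beta+10K(\eta-1)\ell\le10K\eta\ell.$$
The same calculation bounds $Q$, and $Z\le K+K\eta$. ∎

### B.4 Proof of Lemma B.2 (Positional Transformers simulate circuits exactly)

**Communication.** A *pointer matrix* is an $(n+1)\times(n+1)$ zero–one matrix $\Pi$ with a single $1$ in each row and $\Pi_{n+1,n+1}=1$.

A head with $W_Q=0$ gives the uniform matrix $U$, whose entries are $1/(n+1)$. A head with $W_K=I$ and $W_Q=\ln(n+2)\,\Pi$ gives $A=(\Pi+U)/2$. The same mixture appears in *Approximation theory for Transformers* (2026). Since $2A-U=\Pi$, the output projection can apply $\Pi$ exactly to any column of $X$.

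Store each circuit level in the first $n$ rows of an $(n+1)\times c$ matrix $X$. Keep the last row and all unused cells zero. Initially, the inputs occupy the first column.

For each column $j$ of the next level, define $\alpha_j,\alpha'_j,\gamma_j,\gamma'_j\in\mathbb R^{n+1}$ as follows. If the wire in row $i$ is a maximum, put its operands in row $i$ of $\alpha_j,\alpha'_j$. If it is a minimum, put them in row $i$ of $\gamma_j,\gamma'_j$. All other entries are zero.

Each of these $4c$ vectors has the form $\sum_{j'=1}^c\Pi_{j'}X_{:,j'}$ for fixed pointer matrices. Indeed, row $i$ of $\Pi_{j'}$ points to the required operand if it lies in column $j'$, and to the zero row otherwise. Hence $4c^2$ heads and one uniform head produce all these vectors.

**Computation.** The new column $j$ equals $\max(\alpha_j,\alpha'_j)+\min(\gamma_j,\gamma'_j)$, entrywise. A shared MLP of width $O(c)$ computes it, because
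$$\max(u,v)=\sigma(u)-\sigma(-u)+\sigma(v-u),\qquad \min(u,v)=-\max(-u,-v).$$
The last row stays zero. On the final level, place $y_t^-$ and $y_t^+$ in the first two cells of row $t$, and let the decoder average them.

**Two heads.** Add $4c$ accumulator columns, initially zero, and add one of the $4c^2$ terms $\Pi_{j'}X_{:,j'}$ per layer. The MLP sees the previous state through the residual connection. It can perform any linear update, since $u=\sigma(u)-\sigma(-u)$. One further layer evaluates the minima and maxima and resets the accumulators. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 6.1

We combine a standard reduction from sorting (see Suomela, 2014) with a count of activation patterns (see Montúfar et al., 2014).

Let $p=\lfloor n/4\rfloor$. Extend each ordering $\pi$ of $x_1,\dots,x_p$ to a strict ordering of all inputs, with $x_{p+1},\dots,x_{2p}$ below these values and the remaining inputs above them. This defines a nonempty open subset of $(-1,1)^n$, on which the cumulative median is a linear map $\Lambda_\pi$. For $i\in[p]$, output number $2p+2i-1$ is the $i$-th smallest of $x_1,\dots,x_p$. Hence the $p!$ maps $\Lambda_\pi$ are distinct.

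The Transformer evaluates at most $(n+1)dL$ ReLUs. Replacing each by either zero or the identity gives one of at most $2^{(n+1)dL}$ maps. These maps are real analytic on $\mathbb R^n$, because softmax is real analytic. At every input, the Transformer agrees with one of them.

Each $\Lambda_\pi$ therefore agrees with one of these maps on a set of positive measure, and hence everywhere. It follows that $2^{(n+1)dL}\ge p!$.

In a circuit, each gate selects one of two operands. The same count, applied to the odd-length prefixes, gives at least $\log(p!)$ gates. ∎

### C.2 Proof of Theorem 6.2

We follow each value through the circuit, in the spirit of the path arguments of Pippenger and Valiant (1976).

Let $n=2^\nu$, and suppose that the circuit has $S$ gates. Contract the copies, and replace large fan-outs by binary trees of identity nodes. This gives a graph with at most $3S+n$ nodes and maximum degree four.

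Draw the inputs independently and uniformly from $[0,1]$, so that they are almost surely distinct. Let $\Gamma_i$ be the set of nodes carrying the value $x_i$. These sets partition the graph. Each non-input node has an operand with the same value, so $\Gamma_i$ is connected and contains input $i$. The output nodes in $\Gamma_i$ determine the rank of $x_i$ in every dyadic block containing $i$.

A connected set of at most $t$ nodes containing input $i$ is traced by a walk of length $2t$ from that input, with pauses allowed. There are therefore at most $5^{2t}$ such sets.

Condition on $x_i=u$, where $u\in[1/3,2/3]$. When the block containing $i$ grows from length $2^j$ to $2^{j+1}$, the rank of $x_i$ increases by a $\mathrm{Binomial}(2^j,u)$ variable. These increments are independent, and each has largest point probability $O(2^{-j/2})$. Any particular sequence of ranks thus has probability at most $2^{-\nu^2/4+O(\nu)}$.

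Take $t=\lfloor\nu^2/40\rfloor$, so that $5^{2t}\le2^{\nu^2/8}$. A union bound gives, uniformly in $u$,
$$\Pr\big[\,|\Gamma_i|\le t\ \big|\ x_i=u\,\big]\le2^{-\nu^2/8+O(\nu)}.$$
Hence $\mathbb E|\Gamma_i|=\Omega(\nu^2)$ for every $i$. Summing over $i$ yields $3S+n=\Omega(n\log^2 n)$. ∎
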